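# Strong convergence under sharp step size conditions for weakly upper semicontinuous pseudo-monotone equilibrium problems with exact or sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable pseudo-monotone equilibrium problems in a real Hilbert space. The bifunction is convex and continuous in its second variable and weakly upper semicontinuous in its first. We give two schemes that converge strongly to the minimum-norm solution. The first is a subgradient extragradient method. Under a Lipschitz-type condition, it converges for every non-summable sequence of sufficiently small step sizes, however these are chosen. The second needs no Lipschitz-type condition and uses one projection and one unbiased noisy subgradient per iteration. It converges almost surely if a prescribed superlinear moment of the samples is bounded on bounded sets and the step sizes are matched to that moment. The summability conditions on the step sizes are necessary for these schemes, and no method succeeds under a first moment alone.

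**Keywords:** equilibrium problem, pseudo-monotone bifunction, strong convergence, step size rule, stochastic approximation

**MSC 2020:** 47J25, 65K15, 62L20, 90C33

## 1 Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal K\times\mathcal E\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] is to

$$\text{find } p\in\mathcal K \text{ with } f(p,y)\ge0\quad\text{for all } y\in\mathcal K. \tag{EP}$$

We write $EP(f,\mathcal K)$ for its solution set and $x^*$ for the solution of least norm. The bifunction is called

1. *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in\mathcal K$;
2. *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in\mathcal K$.

It satisfies the *Lipschitz-type condition* [2] if there are $c_1,c_2>0$ with

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad(x,y\in\mathcal K,\ z\in\mathcal E). \tag{L}$$

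Under (L), the standard tool is the extragradient method [3]. Its second subproblem can be posed on a half-space [4], and a small pull towards the origin, as in [5,6], makes the convergence strong. Pakkaranang, ur Rehman and Kumam [7] combined these devices:

$$\begin{cases}y_n=\arg\min_{y\in\mathcal K}\{\zeta_nf(x_n,y)+\frac12\|x_n-y\|^2\},\\ z_n=\arg\min_{y\in\mathcal E_n}\{\mu\zeta_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=P_{\mathcal K}[\alpha_n(1-\delta_n)x_n+(1-\alpha_n)z_n].\end{cases} \tag{1.1}$$

Here $\mathcal E_n\supset\mathcal K$ is a half-space and $\zeta_n$ follows a particular non-monotone rule. Their Theorem 3.3 asserts strong convergence for pseudo-monotone, jointly weakly continuous bifunctions satisfying (L). The argument needs a positive lower bound on $\zeta_n$, which the rule does not provide, and the conclusion can fail (Example 6.1).

Vanishing step sizes are a real obstacle. The results known to us that use them require more than pseudo-monotonicity: monotonicity [8], a paramonotonicity-type property [9], or strong pseudo-monotonicity [10]. Linesearch methods [11,12] avoid (L) and need only a Minty solution, and [12] also dispenses with joint weak continuity. They rely on exact evaluations of $f$.

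The same obstacle arises with sampled data, where small steps are used to average out the noise. For stochastic variational inequalities, existing methods assume one of the following:

- monotonicity [13] or a strengthened form of pseudo-monotonicity [14];
- Lipschitz continuity and growing batches of samples [15];
- Lipschitz continuity and no constraints [16];
- Lipschitz continuity of the sampled operators [17,18].

The work closest to ours is that of Gao and Pavel [19], who obtain convergence from noisy gradients to interior variationally stable equilibria of finite-dimensional games. This leads to the following question.

*Can strong convergence for pseudo-monotone problems be obtained with any non-summable step size rule, and does it survive when (L) fails and only one noisy subgradient is available per iteration?*

We answer both parts positively under conditions (A1)–(A3) of Section 2, which are weaker than those of [7].

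- Under (L), Algorithm 1 converges strongly to $x^*$ for all step sizes below the usual threshold with $\sum\zeta_n=\infty$. No lower bound, monotonicity or regularity of $\{\zeta_n\}$ is needed (Theorem 3.4).
- Without (L), Algorithm 2 converges strongly to $x^*$ almost surely. The samples need only a locally bounded $\Phi$-moment, where $\Phi$ may be as close to linear as we wish. The step size conditions are $\sum\zeta_n=\infty$ and $\sum1/\Phi(1/\zeta_n)<\infty$ (Theorem 4.2).
- These summability conditions are necessary for the respective algorithms, and no method works under a first moment alone (Example 6.3).

Both algorithms couple the iterate to a companion point, which damps rotation. This coupling is not ours. It is the "heavy anchor" of Gadjov and Pavel [20], also used in [19]. Our contribution is to show that, combined with a pull to the origin, it gives norm convergence to $x^*$ in infinite dimensions, for nonsmooth data, boundary solutions and heavy-tailed noise. Without the companion, both schemes can fail in the plane (Example 6.2).

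Section 2 collects the tools. Sections 3 and 4 present and analyse the two methods. Section 5 gives applications, and Section 6 contains the examples.

## 2 Preliminaries

The metric projection $P_{\mathcal K}$ is nonexpansive. For $a,b\in\mathcal E$ and $\lambda\in\mathbb R$,

$$\|(1-\lambda)a+\lambda b\|^2=(1-\lambda)\|a\|^2+\lambda\|b\|^2-\lambda(1-\lambda)\|a-b\|^2. \tag{2.1}$$

**Lemma 2.1.** [21] *Let $C\subset\mathcal E$ be nonempty, closed and convex, and let $h:\mathcal E\to\mathbb R$ be convex and continuous. Then $h+\frac12\|v-\cdot\|^2$ has a unique minimizer $z$ on $C$, and some $\omega\in\partial h(z)$ satisfies $\langle v-\omega-z,q-z\rangle\le0$ for all $q\in C$. In particular,*

$$h(q)-h(z)\ge\langle v-z,q-z\rangle\quad(q\in C).$$

All random vectors below are strongly measurable, and $\{\mathcal F_n\}$ is a filtration. The next lemma is the truncation argument behind Chung's strong law [22].

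**Lemma 2.2.** *Let $X_n$ be $\mathcal F_{n+1}$-measurable random vectors in a Hilbert space with $\sum\mathbb E\min\{\|X_n\|,\|X_n\|^2\}<\infty$. Then $\sum\|X_n\|^2$ and $\sum(X_n-\mathbb E[X_n\mid\mathcal F_n])$ converge almost surely.*

**Proof.** Put $X_n'=X_n1_{\{\|X_n\|\le1\}}$ and $X_n''=X_n-X_n'$. Then $\sum\mathbb E\|X_n'\|^2$ and $\sum\mathbb E\|X_n''\|$ are finite, which gives the first assertion. The centred partial sums of the $X_n'$ form an $L^2$-bounded martingale, so they converge almost surely. The centred series of the $X_n''$ converges absolutely almost surely. ∎

We use the following conditions.

- **(A1)** $f(x,x)=0$ on $\mathcal K$, $f$ is pseudo-monotone, and $EP(f,\mathcal K)\ne\emptyset$.
- **(A2)** $f(x,\cdot)$ is convex and continuous on $\mathcal E$ for every $x\in\mathcal K$.
- **(A3)** Either (a) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathcal K$ for every $y\in\mathcal K$, or (b) $f$ is monotone and each such $f(\cdot,y)$ is upper semicontinuous on line segments of $\mathcal K$.

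The hypotheses of [7, Theorem 3.3] imply (A1)–(A3) and (L).

**Lemma 2.3.** *Assume (A1)–(A3).*

1. *$EP(f,\mathcal K)=\{p\in\mathcal K:f(q,p)\le0\text{ for all }q\in\mathcal K\}$. This set is closed and convex, so $x^*$ exists and $\langle -x^*,p-x^*\rangle\le0$ for every solution $p$.*
2. *There are sequentially weakly upper semicontinuous functions $h_q\ge f(\cdot,q)$ on $\mathcal K$, one for each $q\in\mathcal K$, such that every $p\in\mathcal K$ with $h_q(p)\ge0$ for all $q$ is a solution. Each $h_q$ is bounded above on bounded sets.*

**Proof.** (1) One inclusion is pseudo-monotonicity. For the other, let $p$ lie in the right-hand set and put $q_s=p+s(q-p)$ for $0<s<1$. Then

$$0=f(q_s,q_s)\le(1-s)f(q_s,p)+sf(q_s,q)\le sf(q_s,q).$$

Dividing by $s$ and letting $s\downarrow0$ gives $f(p,q)\ge0$. Closedness and convexity follow from (A2).

(2) Take $h_q=f(\cdot,q)$ in case (a). In case (b), take $h_q=-f(q,\cdot)$ and use (1). The upper bound follows from weak sequential compactness. ∎

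## 3 Damped subgradient extragradient method and its convergence analysis

In the first method, the step size may depend on the past in any way.

**Algorithm 1**

**Initialization:** Choose $x_1=u_1\in\mathcal K$ and $\nu\in(0,1)$. Set $t_0=0$.

**Step 1:** Choose $\zeta_n\in(0,1]$. Compute

$$v_n=x_n+\tfrac{\zeta_n}{2}(u_n-x_n) \tag{3.1}$$

and $y_n=\arg\min_{y\in\mathcal K}\{\zeta_nf(v_n,y)+\frac12\|v_n-y\|^2\}$.

**Step 2:** By Lemma 2.1, take a subgradient $\omega_n$ of $f(v_n,\cdot)$ at $y_n$ such that

$$\mathcal E_n=\{z\in\mathcal E:\langle v_n-\zeta_n\omega_n-y_n,z-y_n\rangle\le0\}$$

contains $\mathcal K$. Compute $z_n=\arg\min_{y\in\mathcal E_n}\{\zeta_nf(y_n,y)+\frac12\|v_n-y\|^2\}$.

**Step 3:** Accept the step if

$$2\zeta_n\big[f(v_n,z_n)-f(v_n,y_n)-f(y_n,z_n)\big]\le\nu\big(\|v_n-y_n\|^2+\|y_n-z_n\|^2\big). \tag{3.2}$$

Otherwise set $(x_{n+1},u_{n+1},t_n)=(x_n,u_n,t_{n-1})$ and begin the next iteration.

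**Step 4:** After an accepted step, set $t_n=t_{n-1}+\zeta_n$, $\alpha_n=\zeta_n/(1+t_n)$ and

$$x_{n+1}=P_{\mathcal K}[(1-\alpha_n)z_n],\qquad u_{n+1}=u_n+\tfrac{\zeta_n}{2}(x_n-u_n). \tag{3.3}$$

Both of our methods are analysed through an inequality of the form

$$\|z_n-q\|^2\le\|v_n-q\|^2+2\zeta_nf(y_n,q)-c\big(\|v_n-y_n\|^2+\|y_n-z_n\|^2\big)+e_n(q)\quad(q\in\mathcal K), \tag{3.4}$$

where $c\in(0,\frac12]$ is fixed and $e_n(q)\in\mathbb R$.

**Lemma 3.1.** *Under (A2), every accepted step satisfies (3.4) with $c=\min\{\frac12,1-\nu\}$ and $e_n=0$.*

**Proof.** Since $q\in\mathcal E_n$, Lemma 2.1 gives

$$2\zeta_n[f(y_n,q)-f(y_n,z_n)]\ge2\langle v_n-z_n,q-z_n\rangle=\|v_n-z_n\|^2+\|z_n-q\|^2-\|v_n-q\|^2.$$

Since $z_n\in\mathcal E_n$, the subgradient inequality gives

$$2\zeta_n[f(v_n,z_n)-f(v_n,y_n)]\ge2\langle v_n-y_n,z_n-y_n\rangle=\|v_n-y_n\|^2+\|y_n-z_n\|^2-\|v_n-z_n\|^2.$$

Add these two inequalities and use (3.2). ∎

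Put

$$V_n(q)=\|x_n-q\|^2+\|u_n-q\|^2,\qquad \Delta_n=\|x_n-u_n\|+\|v_n-y_n\|+\|y_n-z_n\|.$$

Any two of the points $x_n,u_n,v_n,y_n,z_n$ are within $\Delta_n$ of each other.

**Lemma 3.2.** *Suppose that (3.1), (3.3) and (3.4) hold with $\zeta_n,\alpha_n\in(0,1]$. Then, for $q\in\mathcal K$,*

$$V_{n+1}(q)\le V_n(q)+2\zeta_nf(y_n,q)-\tfrac c3\zeta_n\Delta_n^2+e_n(q)+\alpha_n\chi_n(q), \tag{3.5}$$

*where $\chi_n(q):=\alpha_n\|z_n\|^2-2\langle z_n,z_n-q\rangle\le\|q\|^2-\|z_n-q\|^2$.*

**Proof.** Applying (2.1) twice with $\lambda=\zeta_n/2\le\frac12$ gives

$$\|v_n-q\|^2+\|u_{n+1}-q\|^2\le V_n(q)-\tfrac{\zeta_n}2\|x_n-u_n\|^2.$$

Moreover,

$$\|x_{n+1}-q\|^2\le\|(1-\alpha_n)z_n-q\|^2=\|z_n-q\|^2+\alpha_n\chi_n(q).$$

Combine these with (3.4). Inequality (3.5) follows because $\zeta_n\le1$, $c\le\frac12$, and $\Delta_n^2$ is at most three times the sum of the squares of its terms. The bound on $\chi_n(q)$ follows from $\alpha_n\le1$. ∎

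The term $\zeta_n\Delta_n^2$ is of first order in the step size. It says little about a single iteration, so we apply Maingé's subsequence idea [23] to blocks of iterations.

**Proposition 3.3.** *Assume (A1)–(A3). Let $\zeta_n\in(0,1]$ satisfy $\sum\zeta_n=\infty$, and let $\alpha_n=\zeta_n/(1+\zeta_1+\dots+\zeta_n)$. Suppose that $x_n,u_n,y_n\in\mathcal K$ and $z_n\in\mathcal E$ are bounded and satisfy (3.1), (3.3) and (3.4) for all large $n$. If $\sum e_n(q)$ converges for every $q\in\mathcal K$, then $x_n\to x^*$ and $u_n\to x^*$.*

**Proof.** We have $\alpha_n/\zeta_n\to0$. Also $\alpha_n\le\frac12$ and $\prod_{k\le n}(1-\alpha_k)=(1+\zeta_1+\dots+\zeta_n)^{-1}\to0$, so $\sum\alpha_n=\infty$.

Write $\chi_n=\chi_n(x^*)$, choose $C$ with $|\chi_n|\le C$, and put

$$W_n=V_n(x^*)+\sum_{k\ge n}e_k(x^*).$$

Then $W_n-V_n(x^*)\to0$. Since $f(y_n,x^*)\le0$, inequality (3.5) gives

$$W_{n+1}\le W_n-\tfrac c3\zeta_n\Delta_n^2+\alpha_n\chi_n. \tag{3.6}$$

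Split the large indices into consecutive blocks $I_j=[m_j,m_{j+1})$ with $1\le\sum_{I_j}\zeta_n\le2$. Define

$$A_j=\sum_{I_j}\alpha_n,\quad D_j=\sum_{I_j}\zeta_n\Delta_n^2,\quad \theta_j=\max_{I_j}\frac{\alpha_n}{\zeta_n},\quad w_j=u_{m_j},\quad s_j=W_{m_j}.$$

Thus $0<A_j\le2\theta_j\to0$ and $\sum A_j=\infty$.

**Claim 1.** *If $D_j\to0$ along an infinite set $J$, then, along $J$,*

$$\max_{m_j\le n\le m_{j+1}}\|u_n-w_j\|\to0,\qquad s_{j+1}\le2\|w_j-x^*\|^2+o(1),\qquad \limsup\langle -x^*,w_j-x^*\rangle\le0. \tag{3.7}$$

The first assertion holds because $\sum_{I_j}\|u_{n+1}-u_n\|\le\frac12\sum_{I_j}\zeta_n\Delta_n\le\sqrt{D_j}$.

Let $\sigma_j=D_j^{1/4}+1/j$, and call $n\in I_j$ *good* if $\Delta_n\le\sigma_j$. The step sizes of the other indices sum to at most $D_j/\sigma_j^2\le\sigma_j^2$. For large $j\in J$, those of the good indices therefore sum to at least $\frac12$.

Let $i\le i'$ be the first and last good indices. Since $u_{i'}\in\mathcal K$,

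$$\|x_{i'+1}-u_{i'}\|\le\sigma_j+\alpha_{i'}\|z_{i'}\|.$$

Hence $x_i,u_i,x_{i'+1},u_{i'+1}$ are all within $o(1)$ of $w_j$. For fixed $q\in\mathcal K$, both $V_i(q)$ and $V_{i'+1}(q)$ thus equal $2\|w_j-q\|^2+o(1)$. By (3.6), $s_{j+1}\le W_i+CA_j$, which proves the second assertion.

Now sum (3.5) from $i$ to $i'$. The sum of the $e_n(q)$ tends to zero by the Cauchy criterion, and the sum of the $\alpha_n\chi_n(q)$ is $O(A_j)$. With $h_q$ from Lemma 2.3, we obtain

$$\sum_{n=i}^{i'}\zeta_nh_q(y_n)\ge-o(1).$$

Since $h_q(y_n)$ is bounded above, the contribution of the indices that are not good is bounded above by a constant times $\sigma_j^2$. So some good index $n_j$ satisfies $h_q(y_{n_j})\ge-o(1)$. For this index, $\|y_{n_j}-w_j\|\to0$.

It follows that every weak cluster point $p$ of $\{w_j\}_{j\in J}$ satisfies $h_q(p)\ge0$. As $q$ was arbitrary, $p$ is a solution. Lemma 2.3(1) now gives the third assertion.

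**Claim 2.** *For every $\varepsilon>0$ and all large $j$,*

$$s_{j+1}\le\max\{\varepsilon,\ s_j-\tfrac\varepsilon2A_j\}. \tag{3.8}$$

Suppose that (3.8) fails on an infinite set $J$. For $j\in J$ we have $s_{j+1}>\varepsilon$, and summing (3.6) over $I_j$ gives

$$0\le\tfrac c3D_j\le\sum_{I_j}\alpha_n\chi_n+\tfrac\varepsilon2A_j. \tag{3.9}$$

Hence $D_j=O(A_j)$ along $J$, and Claim 1 applies. By the Cauchy–Schwarz inequality,

$$\frac1{A_j}\sum_{I_j}\alpha_n\Delta_n\le\Big(\frac{\theta_jD_j}{A_j}\Big)^{1/2}\to0.$$

We have $\|z_n-w_j\|\le\Delta_n+\|u_n-w_j\|$, and $z\mapsto\langle z,z-x^*\rangle$ is Lipschitz on bounded sets. Therefore (3.7) yields

$$\frac1{A_j}\sum_{I_j}\alpha_n\chi_n=-2\|w_j-x^*\|^2+2\langle -x^*,w_j-x^*\rangle+o(1)\le-\varepsilon+o(1).$$

By (3.9), the left side is at least $-\varepsilon/2$. This contradiction proves Claim 2.

Since $\sum A_j=\infty$, inequality (3.8) forces $s_j\le\varepsilon$ for all large $j$. By (3.6), $W_n\le s_j+CA_j$ on $I_j$. As $\varepsilon$ was arbitrary, $\limsup W_n\le0$, and so $V_n(x^*)\to0$. ∎

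**Theorem 3.4.** *Assume (A1)–(A3), and let $\{x_n\}$ be generated by Algorithm 1. If the accepted step sizes have infinite sum, then $x_n\to x^*$ strongly.*

*If (L) also holds, every step with $\zeta_n\le\zeta^*:=\nu/(2\max\{c_1,c_2\})$ is accepted, and $x_n\to x^*$ in each of the following cases:*

1. *$\sum\zeta_n=\infty$ and $\zeta_n\le\zeta^*$ for all large $n$;*
2. *$\zeta_{n+1}=\zeta_n/2$ after a rejection, and $\zeta_{n+1}\in[\zeta_n,1]$ is arbitrary after an acceptance.*

*Conversely, for every summable $\{\zeta_n\}$, the algorithm started at $0$ fails on some problem in $\mathbb R$ satisfying (A1)–(A3) and (L).*

**Proof.** Rejected steps change nothing, so we delete them. Lemma 3.1 with $q=x^*$ gives

$$\|z_n-x^*\|^2+c\|v_n-y_n\|^2\le\|v_n-x^*\|^2.$$

We also have $\|x_{n+1}-x^*\|\le\max\{\|z_n-x^*\|,\|x^*\|\}$, and $v_n,u_{n+1}$ lie on the segment $[x_n,u_n]$. Hence

$$\max\{\|x_n-x^*\|,\ \|u_n-x^*\|,\ \|x^*\|\}$$

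is nonincreasing. All the sequences are therefore bounded, and Proposition 3.3 applies.

Under (L), the bound $\zeta_n\le\zeta^*$ implies (3.2), which settles case 1. In case 2, we have $\zeta_n\ge\min\{\zeta_1,\zeta^*/2\}$, so infinitely many steps are accepted and their sum is infinite.

For the converse, take $\mathcal K=\mathbb R$ and

$$f(x,y)=|y-b|-|x-b|,\qquad b>\textstyle\sum\zeta_n. \tag{3.10}$$

The only solution is $b$. Since $|z_n-v_n|\le\zeta_n$, induction gives $\max\{|x_n|,|u_n|\}\le\sum_{k<n}\zeta_k$. So $x_n$ does not tend to $b$. ∎

**Remark 3.5.** No knowledge of $c_1,c_2$ is needed in case 2, or in case 1 when $\zeta_n\to0$.

## 4 Stochastic damped subgradient method and its convergence analysis

The second method replaces both subproblems by a single sample.

**Algorithm 2**

**Initialization:** Choose a deterministic $x_1=u_1\in\mathcal K$. Set $\varrho_1=1$.

**Step 1:** Choose $\zeta_n\in(0,1]$. Put $\alpha_n=\zeta_n/(1+\zeta_1+\dots+\zeta_n)$ and define $v_n$ by (3.1).

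**Step 2:** Draw a noisy subgradient $g_n$ at $v_n$. Compute

$$z_n=v_n-\zeta_ng_n,\qquad \hat x_{n+1}=P_{\mathcal K}[(1-\alpha_n)z_n],\qquad \hat u_{n+1}=u_n+\tfrac{\zeta_n}2(x_n-u_n).$$

**Step 3:** If $\|\hat x_{n+1}-x_1\|\le\varrho_n$, set $(x_{n+1},u_{n+1},\varrho_{n+1})=(\hat x_{n+1},\hat u_{n+1},\varrho_n)$. Otherwise *reset* this triple to $(x_1,x_1,\varrho_n+1)$.

Step 3 is the expanding truncation device of stochastic approximation [24]. It makes a growth condition on $f$ unnecessary.

We assume that $\zeta_n$ is $\mathcal F_n$-measurable and $g_n$ is $\mathcal F_{n+1}$-measurable. Fix $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and the following properties on $(0,\infty)$: the ratio $\Phi(t)/t$ is positive, nondecreasing and unbounded, and $\Phi(t)/t^2$ is nonincreasing. The samples satisfy two conditions.

- **(N1)** For every $R$ there is a constant $M_R$ such that $\mathbb E[\Phi(\|g_n\|)\mid\mathcal F_n]\le M_R$ almost surely on $\{\|v_n\|\le R\}$, for all $n$.
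- **(N2)** Almost surely, $\bar g_n:=\mathbb E[g_n\mid\mathcal F_n]$ satisfies $\langle\bar g_n,q-v_n\rangle\le f(v_n,q)$ for all $q\in\mathcal K$.

By (N1), $g_n$ is integrable on each event $\{\|v_n\|\le R\}$, so $\bar g_n$ is well defined. The algorithm does not use the constants $M_R$. When $f$ is the mean of a random bifunction, only the mean has to be pseudo-monotone.

**Remark 4.1.** We shall require

$$\sum_n\zeta_n=\infty,\qquad\sum_n\frac1{\Phi(1/\zeta_n)}<\infty. \tag{4.1}$$

For $\Phi(t)=t^r$ with $1<r\le2$, the second condition reads $\sum\zeta_n^r<\infty$, so $\zeta_n=1/n$ serves all such $r$ at once. Suitable steps exist for every $\Phi$: choose integers $N_k$ with $\Phi(N_k)\ge2^kN_k$, and use the step $1/N_k$ for $N_k$ successive iterations.

Every superlinear moment is covered. If $\Psi\ge0$ and $\Psi(t)/t\to\infty$, put

$$\ell(s)=\max\Big\{1,\inf_{r\ge s}\frac{\Psi(r)}r\Big\},\qquad \Phi(t)=t\inf_{s>0}\ell(s)\max\{1,t/s\}.$$

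This $\Phi$ is admissible, and $\Phi(t)\le t+\Psi(t)\le2\Psi(t)+\text{const}$.

**Theorem 4.2.** *Assume (A1)–(A3), (N1) and (N2), and suppose that (4.1) holds almost surely. Then, almost surely, Algorithm 2 resets finitely many times and $x_n\to x^*$ strongly.*

*Conversely, suppose that a deterministic sequence $\{\zeta_n\}\subset(0,1]$ violates (4.1). Then almost sure convergence from $x_1=0$ fails for some one-dimensional problem and samples satisfying all the other hypotheses.*

**Proof.** Put $y_n=v_n$. Expanding $\|z_n-q\|^2$ and using (N2) gives (3.4) with $c=\frac12$ and

$$e_n(q)=\tfrac32\zeta_n^2\|g_n\|^2+2\zeta_n\langle g_n-\bar g_n,q-v_n\rangle.$$

For $R\in\mathbb N$, let $1_{n,R}$ be the indicator of the $\mathcal F_n$-measurable event

$$\Big\{\|v_n\|\le R,\quad\sum_{k\le n}1/\Phi(1/\zeta_k)\le R\Big\}.$$

**Claim 1.** *Almost surely, $\sum_n1_{n,R}\,e_n(q)$ converges for all $R\in\mathbb N$ and all $q\in\mathcal K$.*

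Use the monotonicity of $\Phi(t)/t^2$ for $t\le1/\zeta$, and that of $\Phi(t)/t$ for $t\ge1/\zeta$. This gives

$$\min\{\zeta t,\zeta^2t^2\}\le\Phi(t)/\Phi(1/\zeta).$$

By (N1), the vectors $X_n=1_{n,R}\zeta_ng_n$ therefore satisfy

$$\sum_n\mathbb E\min\{\|X_n\|,\|X_n\|^2\}\le M_R\,\mathbb E\sum_n\frac{1_{n,R}}{\Phi(1/\zeta_n)}\le M_RR.$$

The same bound holds for the scalars $\langle X_n,v_n\rangle/R$. By Lemma 2.2, the three series

$$\sum1_{n,R}\zeta_n^2\|g_n\|^2,\qquad\sum1_{n,R}\zeta_n(g_n-\bar g_n),\qquad\sum1_{n,R}\zeta_n\langle g_n-\bar g_n,v_n\rangle$$

converge almost surely. None of them involves $q$, so the claim follows.

From now on, fix a sample path on which Claim 1, (N2) and (4.1) hold.

**Claim 2.** *There are finitely many resets.*

Write $V_n=V_n(x^*)$, $e_n=e_n(x^*)$ and $\hat V_n=\|\hat x_n-x^*\|^2+\|\hat u_n-x^*\|^2$. Lemma 3.2 gives

$$\hat V_{n+1}\le V_n+e_n-\tfrac16\zeta_n\Delta_n^2+\alpha_n\big(\|x^*\|^2-\|z_n-x^*\|^2\big). \tag{4.2}$$

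Let $B=\max\{V_1,2(\|x^*\|+1)^2\}$. Choose $R$ so large that $V_n\le B+2$ implies $1_{n,R}=1$. Then choose $N$ such that, for $n\ge m\ge N$,

$$\alpha_n\|x^*\|^2\le\frac{\zeta_n}6,\qquad\Big|\sum_{k=m}^n1_{k,R}\,e_k\Big|\le1.$$

For $n\ge N$, inequality (4.2) shows that $\hat V_{n+1}\le V_n+e_n+1$.

If $V_n>B$, then $x_n$ or $u_n$ is at distance more than $\|x^*\|+1$ from $x^*$. So either $\Delta_n\ge1$ or $\|z_n-x^*\|\ge\|x^*\|$. In both cases (4.2) gives the better bound $\hat V_{n+1}\le V_n+e_n$.

Suppose that there are infinitely many resets. Then $V_{n_0}=V_1\le B$ for some $n_0\ge N$. Assume inductively that $V_k\le B+2$ for $n_0\le k\le n$, and let $m$ be the last index in $[n_0,n]$ with $V_m\le B$. For $m<k\le n$ we have $V_k>V_1$, so $(x_k,u_k)$ did not come from a reset and $V_k=\hat V_k$. Hence

$$\hat V_{n+1}\le V_m+1+\sum_{k=m}^ne_k\le B+2,$$

and thus $V_{n+1}\le B+2$ as well.

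It follows that $\{\hat x_n\}$ is bounded. But $\varrho_n\to\infty$, so the resets eventually stop. This contradiction proves Claim 2.

After the last reset, (3.3) holds and $x_n,u_n,v_n$ stay in a fixed ball. So, for some $R$, we have $1_{n,R}=1$ for all $n$. By Claim 1 and its proof, $\sum e_n(q)$ converges for every $q$, and $\|z_n-v_n\|=\zeta_n\|g_n\|\to0$. Proposition 3.3 now gives $x_n\to x^*$.

The converse has two cases.

**Case 1:** $\sum\zeta_n<\infty$. Use (3.10) with exact subgradients. The same induction applies.

**Case 2:** $\sum\zeta_n=\infty$ and $\sum1/\Phi(1/\zeta_n)=\infty$. Take $\mathcal K=[-1,1]$ and $f=0$, so that $x^*=0$ and no reset occurs. Let the $g_n$ be independent and symmetric, with $|g_n|=1/\zeta_n$ with probability $\min\{1,1/\Phi(1/\zeta_n)\}$ and $g_n=0$ otherwise. Then (N1) and (N2) hold.

By the second Borel–Cantelli lemma, almost surely $\zeta_n|g_n|=1$ infinitely often. If $x_n\to0$, then $u_n\to0$ by (3.3) and $\sum\zeta_n=\infty$, and hence $v_n\to0$. But then $|x_{n+1}|\to1$ along those indices, a contradiction. ∎

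**Remark 4.3.** Suppose that $f$ is jointly weakly continuous, as in [7]. Then $f$ is bounded on bounded sets. Every subgradient $g$ of $f(x,\cdot)$ at $x$ satisfies $\|g\|\le\sup_{\|h\|\le1}f(x,x+h)$, so exact subgradients satisfy (N1) and (N2). Theorem 4.2 thus covers all the problems of [7, Theorem 3.3], even with the Lipschitz-type hypothesis deleted.

## 5 Applications

For $G:\mathcal K\to\mathcal E$, put $f(x,y)=\langle G(x),y-x\rangle$. Then (A2) holds, and the subproblems of Algorithm 1 become

$$y_n=P_{\mathcal K}[v_n-\zeta_nG(v_n)],\qquad z_n=P_{\mathcal E_n}[v_n-\zeta_nG(y_n)].$$

If $G$ is $L$-Lipschitz, then (L) holds with $c_1=c_2=L/2$.

Recall that $T:\mathcal K\to\mathcal K$ is a *pseudocontraction* if $I-T$ is monotone.

**Corollary 5.1.** *Let $T:\mathcal K\to\mathcal K$ be a continuous pseudocontraction with a fixed point. Suppose that $\bar g_n=v_n-T(v_n)$ and that (N1) and (4.1) hold. Then Algorithm 2 converges strongly, almost surely, to the minimum-norm fixed point of $T$.*

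**Proof.** For $G=I-T$, conditions (A1) and (A3)(b) hold. Taking $y=T(p)$ in (EP) shows that the solutions are exactly the fixed points. Apply Theorem 4.2. ∎

**Corollary 5.2.** *Let $G$ be pseudo-monotone, and suppose that the variational inequality for $G$ on $\mathcal K$ has a solution. Suppose also that $x\mapsto\langle G(x),y-x\rangle$ is sequentially weakly upper semicontinuous for each $y\in\mathcal K$.*

1. *If $G$ is $L$-Lipschitz, $\zeta_n\le\nu/L$ for large $n$, and $\sum\zeta_n=\infty$, then Algorithm 1 converges strongly to the minimum-norm solution.*
2. *If $\bar g_n=G(v_n)$ and (N1) and (4.1) hold, then Algorithm 2 converges strongly to that solution almost surely.*

This follows directly from Theorems 3.4 and 4.2. In $\mathbb R^d$, part 2 applies to every solvable variational inequality with a continuous pseudo-monotone operator.

## 6 Illustrative examples

**Example 6.1 (the step size rule of [7]).** That rule sets

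$$\zeta_{n+1}=\min\Big\{\sigma,\ \frac{\mu f(y_n,z_n)}{1+f(x_n,z_n)-f(x_n,y_n)-c_1\|x_n-y_n\|^2-c_2\|z_n-y_n\|^2}\Big\}$$

whenever the fraction is positive. Take $\mathcal K=[0,1]$ and $f(x,y)=x-y$, whose only solution is $1$. The choices

$$c_1=c_2=\tfrac14,\qquad\sigma=\tfrac34,\qquad\mu=\zeta_1=\tfrac12,\qquad x_1=0$$

satisfy all the hypotheses of [7]. As long as $x_n+\zeta_n<1$, scheme (1.1) gives $y_n=x_n+\zeta_n$, $z_n=x_n+\zeta_n/2$, $0\le x_{n+1}\le z_n$, and

$$0<\zeta_{n+1}=\frac{\zeta_n/4}{1+\zeta_n/2-5\zeta_n^2/16}\le\frac{\zeta_n}4.$$

By induction, $x_n\le\frac13$ and $x_n+\zeta_n\le\frac56$ for all $n$. The iterates never approach the solution.

**Example 6.2 (the companion point is needed).** Let $\mathcal K=\mathcal E=\mathbb C$, regarded as $\mathbb R^2$, and write $x+1=re^{i\phi}$. Define

$$G(x)=\frac{-i\kappa(x+1)}{2+\cos\phi},\qquad G(-1)=0.$$

This map is positively homogeneous in $x+1$ and smooth away from $-1$. Hence it is $\frac12$-Lipschitz for small $\kappa>0$. It is pseudo-monotone, being a pointwise positive multiple of the monotone map $x\mapsto-i(x+1)$. The only solution is $-1$.

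Consider the iteration

$$x_{n+1}=(1-\alpha_n)\big[x_n-\zeta_nG(x_n-s\zeta_nG(x_n))\big],\qquad s\in\{0,1\}.$$

This is the basic step of Algorithm 1 (for $s=1$) or of Algorithm 2 (for $s=0$), with $v_n=x_n$ and exact data. Let $\zeta_n\in(0,1]$ with $\sum\zeta_n^2<\infty$, and let $\alpha_n=\theta_n\zeta_n$ with $1>\theta_n\downarrow0$. We show that some orbit stays away from $-1$.

For $r_n\in[\frac1{10},\frac15]$ and large $n$, Taylor expansion gives, uniformly,

$$r_{n+1}=r_n+\alpha_n(\cos\phi_n-r_n)+O(\zeta_n^2),\qquad \phi_{n+1}=\phi_n+\frac{\kappa\zeta_n}{2+\cos\phi_n}+O(\alpha_n+\zeta_n^2).$$

The periodic function $\psi(\phi)=(7\sin\phi+\sin2\phi)/(4\kappa)$ satisfies $\kappa\psi'=(\cos\phi-\frac14)(2+\cos\phi)$. So $H_n=r_n-\theta_n\psi(\phi_n)$ obeys

$$\begin{aligned}H_{n+1}-H_n&=\alpha_n(\tfrac14-r_n)+O(\theta_n\alpha_n+\zeta_n^2+\theta_n-\theta_{n+1})\\&\ge-C(\zeta_n^2+\theta_n-\theta_{n+1})\end{aligned}$$

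for such $n$. In addition, $r_n\ge\frac15$ implies $r_{n+1}\ge\frac15-2\zeta_n$.

Suppose that $r_N\ge\frac15$ and that $r_n$ later falls below $\frac1{10}$. Summing over the passage from the last preceding value $\ge\frac15$ to the first value $<\frac1{10}$ gives

$$\tfrac1{10}\le2\sup_{k\ge N}\zeta_k+C'\Big(\theta_N+\sum_{k\ge N}\zeta_k^2\Big),$$

with $C'$ independent of $N$ and of the orbit. This is false for large $N$.

Finally, each iteration map is a nonzero multiple of the identity minus a contraction, so it is a bijection. Some $x_1$ therefore gives $r_N=\frac15$, and its orbit satisfies $r_n\ge\frac1{10}$ for all $n\ge N$. This happens, for instance, with $\zeta_n=1/n$ and our weights $\alpha_n$. With the same parameters, both damped algorithms converge.

**Example 6.3 (a first moment is not enough).** The idea comes from impossibility results for testing a mean [25]. Let $\mathcal K=[-1,1]$ and $f(x,y)=m(y-x)$. Each query returns an independent copy of an integrable variable $\xi$ with mean $m$.

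Suppose that some method, possibly randomized, has outputs $X_n$ after $n$ samples that converge in probability to a solution for every such $\xi$. Let $\eta$ be uniform on $(0,1)$, let $m_k=(-2)^{-k}$, and put $\xi^{(0)}=1$.

Given a bounded function $\xi^{(k)}$ of $\eta$ with mean $m_k$, the only solution is $(-1)^{k+1}$. So we can choose $n_k$, larger than the earlier choices, such that the event

$$E_k=\{(-1)^{k+1}X_{n_k}>\tfrac12\}$$

has probability at least $\frac34$ under $\xi^{(k)}$. Put

$$\xi^{(k+1)}=\xi^{(k)}+8n_k(m_{k+1}-m_k)1_{\{\eta<1/(8n_k)\}}.$$

Since $\sum|m_{k+1}-m_k|<\infty$, these variables converge in $L^1$ to some $\xi$.

The first $n_k$ samples of $\xi$ and $\xi^{(k)}$ can be coupled to agree with probability at least $\frac78$. Under $\xi$, each $E_k$ therefore has probability at least $\frac58$. Hence

$$\mathbb P\big(|X_{n_{k+1}}-X_{n_k}|>1\big)\ge\tfrac14\quad\text{for all }k,$$

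and $X_n$ does not converge in probability. No such method exists.

## 7 Conclusion

Under (A1)–(A3) and the Lipschitz-type condition, one extra stored point makes the subgradient extragradient method converge strongly for every small non-summable step size rule. The same device gives almost sure strong convergence without the Lipschitz-type condition, from one sample per iteration with a prescribed superlinear moment. In both cases the summability conditions are exact for the scheme. We obtain no convergence rates. We also retain pseudo-monotonicity and (A3), so our theorems do not contain the exact-data linesearch results of [11,12].
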